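\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm}
\usepackage[end]{algpseudocode}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rc}{R_{\mathrm{c}}}

\begin{document}
\title{Sharp Communication Thresholds for Collision-Free Learning of Matchings with Markovian Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $M$ users who must learn a matching to $N\ge M$ resources. Each user-resource pair is an unknown rested Markov chain with rewards in $[0,1]$ and mixing parameter at most $\tau$, and only its own user observes it. The users know $\tau$ and the horizon $n$, share a random seed, and may not collide. They may broadcast $bM^2$ bits in total. Fix any $b>0$ such that $2^b$ is not an integer, let $M$ be large, and let $16N\tau\le n\le 2^{M^{1/17}}$. We prove that, up to factors polylogarithmic in $n$, the minimax regret is
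\[
M\sqrt{N\tau n}+M(M\tau)^{1-\alpha}n^{\alpha},\qquad
\alpha=\frac{1}{2-2^{-\lfloor 2^b\rfloor}} .
\]
The first term is the regret of a central controller. The second is the price of limited communication, and it does not depend on $N$. Its exponent descends the staircase $2/3,4/7,8/15,\dots$, with jumps exactly at $b=1,\log_2 3,2,\dots$. For $N=M$ the thresholds are unchanged if $o(M^2/\log n)$ collisions are allowed. The results concern information exchange, and computation is unrestricted.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many allocation tasks in networks must be carried out before the quality of the available options is known. Multi-armed bandits model such tasks, and \emph{regret} measures the reward lost while learning. When several users compete for channels, ports or servers, a second difficulty appears. Each user sees only its own measurements, yet it can try an occupied resource only if other users move. Exploration therefore costs messages as well as reward.

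Gai, Krishnamachari and Liu~\cite{GKL} introduced the matching bandit in which every user-resource pair carries its own rested Markov chain. They gave a centralized policy, and ended by raising the problem of distributed schemes with limited information exchange. Later work produced distributed policies that perform nearly as well as a central controller. We address the quantitative form of the problem: given a total budget of $B$ bits, what is the smallest achievable worst-case regret?

Our main contribution is the answer for budgets $B=bM^2$, for collision-free policies with a shared seed and in the parameter range stated in the abstract. The tradeoff is a staircase. A budget of $0.99M^2$ bits is no better than $0.01M^2$ bits, up to logarithmic factors. At $1.01M^2$ bits the exponent of $n$ in the communication term falls from $2/3$ to $4/7$, and it falls again at $M^2\log_2K$ bits for each integer $K\ge3$. Away from the jumps, our bounds agree in their dependence on all of $M$, $N$, $\tau$ and $n$. Although there are $MN$ unknown chains, the thresholds involve only $M$. To our knowledge these statements are new even for i.i.d.\ rewards.

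Section~\ref{sec:prior} reviews earlier work and Section~\ref{sec:form} defines the problem. Section~\ref{sec:policy} describes our policy. Section~\ref{sec:regret} proves the upper bound and then the lower bound. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} lists what remains open.

\section{Prior Work}\label{sec:prior}

Earlier results fall into three groups, according to whether the controller is centralized, distributed, or restricted in its use of information.

\subsection{Centralized learning with Markovian rewards}

Rested Markovian arms were studied in~\cite{AVW,TL}, and rested matchings in~\cite{GKL}. Recent papers treat hidden states~\cite{Hira} and restless matchings~\cite{Restless}. In all of these, one controller sees every observation.

\subsection{Distributed learning}

Kalathil, Nayyar and Jain~\cite{KNJ} use auctions to learn a matching from i.i.d.\ or rested Markovian rewards. For i.i.d.\ rewards, the policies of~\cite{BKMP,Shi} send statistics through deliberate collisions, and that of~\cite{Shi} reaches the order of centralized regret. These papers do not determine the best regret for a given budget. If all users have the same means, a shared seed gives regret of order $\sqrt n$, up to logarithms, with no messages and with high probability no collisions~\cite{BBS}. For agents that share one bandit and do not interfere, about $M$ messages are necessary and sufficient for near-optimal regret~\cite{Wang}.

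\subsection{Limited adaptivity and limited information}

The exponents $1/(2-2^{-K})$ are those of bandits with $K+1$ batches~\cite{Perchet,Gao}, and we borrow the ladder of gaps used there. Our users may interact in every slot, so batch lower bounds do not apply to them. Huang \emph{et al.}~\cite{Huang} bound memory and batches jointly, by showing that near-minimax regret forces a learner to acquire a number of bits linear in the number of arms. Our lower bound follows the same principle, but needs the exact constant at every regret exponent.

Blikstad \emph{et al.}~\cite{Blik} compute a matching with known weights in nearly linear communication by cutting planes. Lemma~\ref{lem:cut} adapts their method. We also use logarithmic-barrier exploration, which underlies the rules of~\cite{AL,FR}, and a greedy sparsification in the spirit of~\cite{Alt}.

\section{Problem Formulation}\label{sec:form}

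There are $M$ users and $N\ge M$ resources. Each pair $e=(i,j)$ has an irreducible aperiodic finite Markov chain with transition matrix $P_e$ and an arbitrary initial state. Its reward function $\theta_e$ takes values in $[0,1]$ and has stationary mean $\mu_e$. The chains are independent. When user $i$ plays resource $j$, it receives the reward of the current state and that chain takes one step. Otherwise the chain is frozen.

Let $h_e$ solve the Poisson equation $h_e=\theta_e-\mu_e+P_eh_e$. An \emph{instance} is a family of chains with $\max h_e-\min h_e\le\tau$ for all $e$, where $\tau\ge1$ is an integer. A constant multiple of the mixing time is a valid $\tau$, and $\tau=1$ covers i.i.d.\ rewards.

A \emph{matching} gives all users distinct resources. For a vector $f$ indexed by pairs, write $f(y)=\sum_{e\in y}f_e$. Fix a matching $y^*$ that maximizes $\mu(y)$, and put $\mu^*=\mu(y^*)$. The regret is
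\[
R=n\mu^*-\E[\text{total reward in $n$ slots}].
\]
By Lemma~\ref{lem:markov}, using the best non-static collision-free policy as the benchmark changes $R$ by at most $MN\tau$.

The users know $M,N,n,\tau$ and share a clock and a random seed. Each sees its own rewards and states. Between slots they can use a broadcast channel, whose content so far is the \emph{record}. The seed and the record determine which of the following happens next.
\begin{itemize}
\item The next slot is played.
\item A designated user appends one bit to the record.
\item Each user decides whether to ask for the channel. The smallest index that asks, or ``none'', is appended, at a cost of $\lceil\log_2(M+1)\rceil$ bits.
\end{itemize}
The last operation models priority arbitration on a shared channel. A quantity is \emph{public} if the seed and the record determine it.

A policy has \emph{budget} $B$ if its record never exceeds $B$ bits. As in~\cite{GKL}, policies are collision-free: on every instance, the choices in each slot almost surely form a matching. Theorem~\ref{thm:coll} relaxes this. Let $R^*(B)$ be the infimum, over such policies, of the supremum of $R$ over instances. For an integer $K\ge1$ define
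\begin{gather*}
\alpha_K=\frac1{2-2^{-K}},\qquad a=\Big(\frac n{M\tau}\Big)^{\alpha_K},\\
\Rc=M\sqrt{N\tau n},\qquad R_K=M^2\tau a .
\end{gather*}
We assume throughout that $n\ge16N\tau$, so that $a\ge4$.

\section{Matching Learning on a Budget}\label{sec:policy}

A natural plan is to eliminate pairs in $K$ stages and to announce the last stage that each pair reaches. This costs $\log_2K$ bits per pair. There are two obstacles. First, there are $MN$ pairs, and we can pay for only $M^2$. Second, the worth of a pair depends on the data of other users, and estimation errors add up along alternating paths.

Our policy, Matching Learning on a Budget (MLB), reports only on a \emph{core} of at most $M$ resources that are hard to vacate. Other resources are explored through offers that a user may decline in silence. For core pairs, a sparse sketch supplies public thresholds. The bare fact that a pair passes its threshold tells the other users enough to schedule it.

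\subsection{Conventions}

Put $\Lambda=\lceil\log_2n\rceil$, and assume $M\ge\Lambda^{16}$ and $K\le\Lambda$. Set
\[
r=\Lambda^4,\quad q=4\lceil M/r^2\rceil,\quad \Gamma=c\,r^{12},\quad \epsilon_k=a^{-(1-2^{-k})},
\]
where $c$ is a large absolute integer constant. Then
\begin{equation}\label{eq:ladder}
\epsilon_0=1,\qquad \epsilon_{k-1}/\epsilon_k^2=a,\qquad Mn\epsilon_K=R_K .
\end{equation}

A \emph{fractional matching} is a nonnegative matrix $x$ with row and column sums at most $1$, and $f(x)=\sum_ef_ex_e$. By Birkhoff's theorem, $x$ is the mean of a random partial matching.

A \emph{price vector} $p=(u,v)\ge0$ has one coordinate for each user and each resource under consideration. Write $p_{(i,j)}=u_i+v_j$, and let $|p|$ be the sum of all coordinates. Given weights $\ell$, we say that $p$ \emph{covers} $e$ if $p_e\ge\ell_e$.

Let $n_e$ be the number of plays of $e$ so far and $\hat\theta_e$ their sample mean. The private \emph{estimate} $\ell_e$ is $(\hat\theta_e-10\sqrt{\tau\Lambda/n_e})^+$, rounded down to a multiple of $2^{-\Lambda}$. It is $0$ when $n_e=0$. Put
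\[
\rho(m)=\min\{1,\,30\sqrt{\tau\Lambda/(m+1)}\}.
\]
Let $\bar n_e$ count the slots in which $e$ was played in Step 4 or offered in Step 5 below. This count is public, and so is $\rho_e=\rho(\bar n_e)$.

\subsection{One round}

The policy runs in rounds with accuracies $\eta=1,\frac12,\frac14,\dots$. A round has \emph{level} $k$ if $\epsilon_k<\eta\le\epsilon_{k-1}$. During a round, $\ell_e$ and $\rho_e$ denote their values at its start, except in rule~\eqref{eq:accept}.

\emph{Step 1 (core).} Let $C_0$ be the set of all resources. For $s=1,\dots,r$, use Lemma~\ref{lem:match}, after rescaling the weights, to find a matching $z_s$ that maximizes
\[
\ell(z)+r\eta\cdot\#\{\text{users that $z$ places outside }C_{s-1}\}.
\]
Let $F_s$ be the set of resources in $C_{s-1}$ unused by $z_s$, and put $C_s=C_{s-1}\setminus F_s$. The core is $C=C_r$, so $|C|\le M$. A \emph{core pair} is a pair whose resource lies in $C$.

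\emph{Step 2 (lists).} For each $s$, every user lists its $q$ pairs into $F_s$ with the largest estimates, or all of them if $|F_s|\le q$. If $|F_s|>q$, let $o_{i,s}$ be the smallest estimate on the list of user $i$. The listed pairs and the pairs of $z_1,\dots,z_r$ are \emph{announced}, together with their estimates. A pair that is neither core nor listed is \emph{hidden}.

\emph{Step 3 (reports).} This step is skipped if $k=1$ or $C=\emptyset$.

(a) The seed draws a multiset $S$ of $48M\Lambda r^3$ independent uniform core pairs, and their estimates are broadcast. Put $w_e(p)=p_e-\ell_e+\eta$. Apply Lemma~\ref{lem:cut}(a) to the core and announced pairs, with
\[
G(p)=|p|-\frac{M\eta}{|S|}\sum_{e\in S}\ln w_e(p),
\]
where $\ln$ is continued along its tangent below $\eta$. Call the result $p$, and put $w_e=w_e(p)\in[\eta,5]$.

(b) For each $L=\eta,2\eta,4\eta,\dots,8$, build a public set $H_L$ of core pairs, starting from the empty set. Call $(i,j)$ \emph{linked} at scale $L$ if at least $M^2/r^3$ pairs $(i',j')$ satisfy
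\[
(i,j'),\ (i',j'),\ (i',j)\in H_L .
\]
While some core pair with $w_e\le L$ is neither in $H_L$ nor linked, one such pair is broadcast and added. Let $L_e$ be the least $L$ at which $e$ ends up in $H_L$ or linked. Then $L_e$ is public and $L_e\le2w_e$. Define the public threshold
\[
T_e=p_e-32r^3L_e-\rho_e .
\]

(c) All pairs are \emph{alive} when the policy starts. Consider the core resources that have not yet been reported on at level $k$. For each alive pair into them, its user reports whether $\ell_e\ge T_e$. A pair that fails is dead from then on.

The reports are coded as follows. A pair last reported on at level $k'$ is given nominal probability $(K-k+1)/(K-k'+1)$ of passing, where $k'=1$ if it has never been reported on. Each user sends its reports for the round as one Shannon codeword for the product of these distributions.

\emph{Step 4 (public exploration).} Let $\mathcal P$ consist of the announced pairs and the alive core pairs. An announced pair has public value $\nu_e=\ell_e$. For any other $e\in\mathcal P$, let $\nu_e$ be the last threshold it passed, or $0$ at level $1$. Let $x$ maximize
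\[
\nu(x)+\frac{M\epsilon_{k-1}}{|\mathcal P|}\sum_{e\in\mathcal P}\ln x_e
\]
over fractional matchings on $\mathcal P$. In each of $\Gamma M\tau/\eta^2$ slots, the seed draws a partial matching with mean $x$. It is completed to a matching and played.

\emph{Step 5 (private exploration).} For each $s$ with $|F_s|>q$, consider fractional matchings $x$ into the resources of $z_s$, together with numbers $0\le\pi_i\le1-\sum_jx_{i,j}$. We read $\pi_i$ as the probability that user $i$ is \emph{out}. Use Lemma~\ref{lem:cut}(b) to maximize, to within $n^{-7}$,
\[
A(x,\pi)+\eta\sum_i\sqrt{\pi_i},\qquad A(x,\pi)=\ell(x)+\sum_io_{i,s}\pi_i .
\]
In each of $\Gamma N\tau/\eta^2$ slots, the seed then makes the following choices.
\begin{enumerate}
\item Choose $s\in\{1,\dots,r\}$ uniformly. If $|F_s|\le q$, play $z_s$ and skip the rest.
\item Draw an assignment with mean $(x,\pi)$, treating ``out'' as a separate extra resource for each user. Seat unassigned users on vacant resources of $z_s$.
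\item This assignment differs from $z_s$ by alternating paths and cycles, each with at most one out user. Split them into $r^2$ groups, each with at most $q/4$ out users. Apply one uniformly chosen group to $z_s$.
\item Give each out user in turn a \emph{fallback}, uniform among the resources on its list for $F_s$ that are not yet fallbacks.
\item Choose a uniform shift $\sigma$. Out user $i$ is \emph{offered} resource $i+\sigma$ modulo $N$, provided that it lies in $F_s$ and is not a fallback.
\end{enumerate}
An out user plays an offered pair $e$ if its current estimate satisfies
\begin{equation}\label{eq:accept}
\ell_e+\rho(n_e)\ge o_{i,s}-r^3\eta .
\end{equation}
In every other case it plays its fallback. Both resources are reserved for it, so the decision needs no message and causes no collision.

\begin{algorithm}[ht]
\caption{Matching Learning on a Budget (MLB)}
\begin{algorithmic}[1]
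\State $\eta\gets1$; mark every pair alive.
\While{$\eta>\max\{\epsilon_K,\sqrt{N\tau/n}\}$}
\State Find the core and the lists (Steps 1 and 2).
\State Send the reports due at this level (Step 3).
\State Explore publicly, then privately (Steps 4 and 5).
\State $\eta\gets\eta/2$.
\EndWhile
\State Find a matching that maximizes $\ell$, and play it to the end.
\end{algorithmic}
\end{algorithm}

The policy stops after slot $n$. If its budget runs out earlier, it plays a fixed matching from then on.

\section{Analysis of Regret}\label{sec:regret}

Table~\ref{tab:not} collects the main symbols. Constants in $O(\cdot)$ are absolute.

\begin{table}[ht]
\centering
\begin{tabular}{|ll|}
\hline
$\eta$, $k$ & accuracy and level of a round\\
$\ell_e$ & private lower estimate of $\mu_e$\\
$T_e$, $\nu_e$, $\rho_e$ & public threshold, value and radius\\
$z_s$, $F_s$ & base matchings and the resources they free\\
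$C$ & core resources\\
$o_{i,s}$ & smallest estimate on a list\\
$p^*=(u^*,v^*)$ & optimal prices for $\mu$\\
$Y$, $Y_s$ & hidden pairs of $y^*$, and those into $F_s$\\
\hline
\end{tabular}
\caption{Notation}\label{tab:not}
\end{table}

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:markov}
Let $X_1,X_2,\dots$ be the successive states of pair $e$, and let $n_e$ be its number of plays in $n$ slots.

(a) Under any policy,
\[
\E\sum_{l\le n_e}\theta_e(X_l)=\mu_e\E n_e+\E[h_e(X_1)-h_e(X_{n_e+1})].
\]

(b) For $\gamma\ge1$, the mean of the first $m$ rewards differs from $\mu_e$ by more than $5\sqrt{\tau\gamma/m}$ with probability at most $2e^{-\gamma}$.
\end{lemma}

\begin{IEEEproof}
The Poisson equation makes
\[
\sum_{l\le m}(\theta_e(X_l)-\mu_e)+h_e(X_{m+1})-h_e(X_1)
\]
a martingale in $m$, also given the seed and the other chains. Optional stopping gives (a).

Part (b) is trivial for $m<\tau$. Otherwise, cut the martingale into at most $2m/\tau$ blocks of length at most $\tau$. Each block changes it by at most $2\tau$. By Azuma's inequality, its absolute value exceeds $4\sqrt{m\tau\gamma}$ with probability at most $2e^{-\gamma}$. The $h_e$ terms contribute at most $\tau\le\sqrt{m\tau\gamma}$.
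\end{IEEEproof}

\begin{lemma}\label{lem:cut}
Let $\mathcal E$ be a public set of pairs on $d\le4n$ vertices. Let their weights $\ell_e\in[0,1]$ be private, with $O(\Lambda)$ bits each. Put $\zeta=n^{-9}$. Each of the following tasks takes $O(d\Lambda^2)$ bits.

(a) Let $G(p)=|p|+\phi(p)$, where $\phi$ is public, finite, convex and nonincreasing in each coordinate. Broadcast a set $H\subseteq\mathcal E$ with its weights, and find a public $p\in[0,2]^d$ that covers $\mathcal E$, such that $G(p)\le G(p')+n^{-7}$ for every $p'\in[0,2-\zeta]^d$ that covers $H$.

(b) Let the $\psi_i$ be public continuous concave functions on $[0,1]$. Find a public maximizer, to within $n^{-7}$, of $\ell(x)+\sum_i\psi_i(\pi_i)$. Here $x$ is a fractional matching on $\mathcal E$ and $0\le\pi_i\le1-\sum_jx_{i,j}$. If all $\psi_i=0$, then $x$ can be taken integral.
\end{lemma}

\begin{IEEEproof}
(a) Keep a public polytope, initially $[0,2]^d$. If its centroid fails to cover some pair, one such pair is broadcast, added to $H$, and used as a cut. Otherwise, cut through the centroid with a subgradient of $G$. If that subgradient is zero, the centroid is a minimizer and we are done.

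By Gr\"unbaum's theorem~\cite{Grun}, a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. After $O(d\Lambda)$ cuts of $O(\Lambda)$ bits each, the volume is thus below $\zeta^d$. Output the covering centroid with the least value of $G$.

The cube $p'+[0,\zeta]^d$ survives all cuts of the first kind. So one of its points was removed by a subgradient cut. At the centroid of that cut, $G$ is at most its value at the removed point, which is at most $G(p')+d\zeta$.

(b) Apply (a) with $\phi(p)=\sum_i\max_{0\le\pi\le1}(\psi_i(\pi)-u_i\pi)$. By Lagrangian duality, the maximum over any set of pairs equals the minimum of $G$ over price vectors that cover the set. Truncating coordinates at $1$ preserves covering and does not increase $G$, so this minimum is attained in $[0,1]^d$. Hence the maxima over $H$ and $\mathcal E$ differ by at most $n^{-7}$. The problem on $H$ is public, and it has an integral solution when all $\psi_i=0$.
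\end{IEEEproof}

\begin{lemma}\label{lem:match}
Let all $MN$ pairs have private weights in $[0,1]$ that are multiples of a public number at least $n^{-3}$. With $O(M\Lambda^3)$ bits the users can find a matching that has maximum weight with probability at least $1-n^{-2}$.
\end{lemma}

\begin{IEEEproof}
Start with any matching. Hash the unused resources independently and uniformly into $2M$ buckets. Each user values a bucket by its best resource there. Lemma~\ref{lem:cut}(b) solves the problem on the $M$ used resources and the nonempty buckets exactly, because of the granularity of the weights. The users then name their resources.

The old matching differs from an optimal one by alternating paths and cycles with nonnegative gains. Each path ends at one unused resource. With probability at least $1/2$, no other such end shares its bucket. So the expected gap to the optimum halves. Repeat $O(\Lambda)$ times and apply Markov's inequality.
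\end{IEEEproof}

\subsection{The upper bound}

By Lemma~\ref{lem:markov}(b) with $\gamma=4\Lambda$, with probability at least $1-1/n$ the trajectories of the chains are such that at all times
\begin{equation}\label{eq:conf}
\mu_e-\rho(n_e)\le\ell_e\le\mu_e\quad\text{for all }e .
\end{equation}
We condition on such trajectories, so that only the seed is random. A \emph{failure} is any of the following events.
\begin{itemize}
\item A call to Lemma~\ref{lem:match} returns a suboptimal matching.
\item Some set of core pairs of the form $\{(i,j):\ell_{i,j}\ge f_i+f'_j\}$, with real $f_i,f'_j$, has at least $M^2/r^3$ members but contains at most $|S|/(2r^3)$ of the samples.
\item A Step 4 or Step 5 of length $t$ draws or offers some $e\in y^*$ with probability $x_e$ per slot, and ends with $\bar n_e+1<tx_e/(24\Lambda)$.
\end{itemize}
Each has conditional probability at most $n^{-2}$. For the second, $M^2$ hyperplanes cut $\mathbb R^{2M}$ into at most $(M^2+1)^{2M}$ cells, which bounds the number of such sets. Each set is undersampled with probability at most $e^{-6M\Lambda}$, by the Chernoff bound. The third event requires $tx_e>24\Lambda$, and the Chernoff bound then gives $e^{-3\Lambda}$ for each of the $M$ pairs.

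By linear programming duality there is $p^*\in[0,1]^{M+N}$ with $|p^*|=\mu^*$ and $p^*_e\ge\mu_e$ for all $e$, with equality on $y^*$.

Lemmas~\ref{lem:core}--\ref{lem:private} concern one round, before any failure. They assume that, at the start of the round, every $e\in y^*$ is alive and has $n_e\ge\bar n_e$, and that
\begin{equation}\label{eq:inv}
\sum_{e\in y^*}\rho_e\le M\eta .
\end{equation}
We call these three conditions the \emph{invariant}. They imply $\ell(y^*)\ge\mu^*-M\eta$.

\begin{lemma}\label{lem:core}
(a) We have $\ell(z_1)\ge\mu^*-M\eta$, and $\ell(z_s)\ge\mu^*-2rM\eta$ for all $s$. At most $3M/r$ core resources are unused by $y^*$.

(b) If $|F_s|>q$, then $o_{i,s}\le u_i^*+r^3\eta$. Every offer of a pair of $y^*$ is accepted.

(c) There is a fractional matching $\bar x$, supported on announced pairs and core pairs of $y^*$, with $\ell(\bar x)\ge\mu^*-2rM\eta$ and $\bar x_e\ge r^{-3}$ for all $e\in y^*\setminus Y$.
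\end{lemma}

\begin{IEEEproof}
(a) Compare $z_s$ with $y^*$ in the objective of Step 1. The bonus is zero for $s=1$ and always lies in $[0,rM\eta]$, which gives the first two claims. If $I_s$ resources of $C_{s-1}$ are unused by $y^*$, the same comparison gives
\[
\ell(z_s)+r\eta|F_s|\ge\ell(y^*)+r\eta I_s .
\]
Since $\ell(z_s)\le\mu^*$, we get $I_s\le|F_s|+M/r$. The sets $F_2,\dots,F_r$ are disjoint subsets of $C_1$, and $|C_1|=M$. So one of them has size at most $2M/r$. Finally, $C\subseteq C_{s-1}$.

(b) The matching $z_s$ avoids $F_s$, so
\[
\sum_{j\in F_s}v_j^*\le|p^*|-\ell(z_s)\le2rM\eta .
\]
Some $j$ on the list of user $i$ thus has $v^*_j\le2rM\eta/q\le r^3\eta$. For this $j$, $o_{i,s}\le\ell_{i,j}\le u_i^*+v_j^*$. If $e\in y^*$ belongs to user $i$, then $\mu_e=p^*_e\ge u_i^*$, so \eqref{eq:conf} implies \eqref{eq:accept}.

(c) Form $\tilde y$ from $y^*$ by replacing each pair of each $Y_s$ with the uniform distribution on its user's list for $F_s$. Then $\ell(\tilde y)\ge\ell(y^*)$. The column sums of $\tilde y$ are at most $1$ on the core and at most $1+M/q\le r^2$ elsewhere. The average $\bar z$ of $z_1,\dots,z_r$ has column sums at most $1-1/r$ outside the core. Take $\bar x=(1-r^{-3})\bar z+r^{-3}\tilde y$.
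\end{IEEEproof}

The next lemma shows that the thresholds are both safe and accurate on $y^*$.

\begin{lemma}\label{lem:report}
In Step 3, $|H_L|\le2M^2/r$ for every $L$. Every core pair $e\in y^*$ has $\ell_e\ge T_e$, and the sum of $\mu_e-T_e$ over these pairs is $O(r^7M\eta)$.
\end{lemma}

\begin{IEEEproof}
Let $m=|H_L|$. Two applications of Cauchy--Schwarz give at least $m^4/M^4$ quadruples $(i,i',j,j')$ whose four pairs all lie in $H_L$. At most $2Mm$ of them have $i=i'$ or $j=j'$. The others count each $4$-cycle four times. Each pair closed fewer than $M^2/r^3$ such cycles when it was added. Hence
\[
m^4/M^4\le2Mm+4mM^2/r^3\le6mM^2/r^3 ,
\]
which proves the first claim.

Put $\lambda=1/(8r^3)$ and $w_e^*=w_e(p^*)\ge\eta$. Let $\mathcal X$ be the set of core pairs with $w^*_e\ge3w_e/\lambda$, and let $Z$ be the number of samples in $\mathcal X$. Let $p'=(1-\lambda)p+\lambda p^*$, with $p^*$ restricted to the coordinates of $p$. This is a valid comparison point in Lemma~\ref{lem:cut}(a). The quantity $\ln(w_e(p')/w_e)$ is at least $1$ on $\mathcal X$ and at least $-2\lambda$ elsewhere. Therefore
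\[
\lambda(|p|-\mu^*)+\frac{M\eta}{|S|}(Z-2\lambda|S|)\le G(p)-G(p')\le\lambda M\eta .
\]
Since $p$ covers $z_1$, we also have $|p|\ge\mu^*-M\eta$. It follows that
\begin{equation}\label{eq:centre}
|p|\le\mu^*+3M\eta,\qquad Z\le4\lambda|S|=|S|/(2r^3).
\end{equation}
The inequality defining $\mathcal X$ rearranges to the form $\ell_{i,j}\ge f_i+f'_j$. As no failure has occurred, $|\mathcal X|<M^2/r^3$.

Put $\Delta_e=p^*_e-p_e=w^*_e-w_e$. Then $\Delta_e\ge-L$ on $H_L$, and $\Delta_e\le3L/\lambda$ on $H_L\setminus\mathcal X$. If $(i,j)$ is linked at scale $L$, one of its middle pairs $(i',j')$ lies outside $\mathcal X$. So
\[
\Delta_{i,j}=\Delta_{i,j'}+\Delta_{i',j}-\Delta_{i',j'}\ge-2L-24r^3L .
\]
Thus every core pair has $p_e^*\ge p_e-32r^3L_e$. On $y^*$ we have $p_e^*=\mu_e\le\ell_e+\rho_e$, which gives $\ell_e\ge T_e$.

For core pairs of $y^*$, the bounds $\ell_e\le p_e$ and $L_e\le2w_e$ give $\mu_e-T_e\le2\rho_e+64r^3w_e$. By \eqref{eq:centre} and Lemma~\ref{lem:core}(c),
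\[
w(\bar x)\le|p|-\ell(\bar x)+M\eta=O(rM\eta).
\]
The sum of $w_e$ over these pairs is at most $r^3w(\bar x)$. With \eqref{eq:inv}, this proves the last claim.
\end{IEEEproof}

Call $\mu^*-\mu(y)$ the \emph{gap} of a slot in which $y$ is played.

\begin{lemma}\label{lem:public}
In Step 4, each slot has expected gap $O(r^7M\epsilon_{k-1})$, and
$\sum_{e\in y^*\setminus Y}x_e^{-1/2}=O(r^5M\sqrt M)$.
\end{lemma}

\begin{IEEEproof}
We have $\nu_e\le\mu_e$ on $\mathcal P$, and $\bar x$ is supported on $\mathcal P$. Suppose $k\ge2$. Every core resource has then been reported on in a round of level $k$, and the accuracies of these rounds sum to at most $2\epsilon_{k-1}$. Lemma~\ref{lem:report} for these rounds and Lemma~\ref{lem:core}(c) give
\[
\nu(\bar x)\ge\mu^*-O(r^7M\epsilon_{k-1}).
\]
For $k=1$ this bound is trivial. First-order optimality of $x$ in the direction $\bar x-x$ now gives
\[
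\big(\mu^*-\nu(x)\big)+\frac{M\epsilon_{k-1}}{|\mathcal P|}\sum_{e\in\mathcal P}\frac{\bar x_e}{x_e}=O(r^7M\epsilon_{k-1}).
\]
Both terms are nonnegative, and the first bounds the expected gap. Since $|\mathcal P|=O(M^2)$, the second gives $\sum_{e\in y^*\setminus Y}1/x_e=O(r^{10}M^2)$. Apply Cauchy--Schwarz.
\end{IEEEproof}

\begin{lemma}\label{lem:private}
In Step 5, the expected gap of a slot is at most $O(r^3M\eta)$ plus the expected sum of $\rho(n_e)$ over accepted offers. If $x'_e$ is the probability that $e$ is offered in a slot, then
$\sum_{e\in Y}(x'_e)^{-1/2}=O(r^{11/2}M\sqrt N)$.
\end{lemma}

\begin{IEEEproof}
Fix $s$ with $|F_s|>q$. Each pair of $Y_s$ ends an alternating path of $y^*\triangle z_s$, and the other resources on that path are used by $z_s$. Let $y'$ be $z_s$ switched along these paths, and let $y''$ be $y^*$ switched along them. Then
\[
\ell(y')=\ell(z_s)+\ell(y^*)-\ell(y'')\ge\mu^*-3rM\eta .
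\]
In $y'$, declare the users of $Y_s$ to be out. Their pairs are unlisted, so this gives a feasible point with value $A'\ge\ell(y')$.

Let $A$ be the value $A(x,\pi)$ of the point found by the policy. By Lemma~\ref{lem:core}(b), $A\le|p^*|+r^3M\eta$. Move a fraction $\xi=M^{-5}$ of the way from this point to the one just constructed. The objective rises by at most $n^{-7}\le\xi M\eta$. Using $\sqrt{1-\xi}\ge1-\xi$ and $\sqrt{t+\xi}-\sqrt t\ge\xi/(2\sqrt{t+\xi})$, we obtain
\[
A'-A+\frac\eta2\sum_{(i,j)\in Y_s}(\pi_i+\xi)^{-1/2}\le2M\eta .
\]
Hence $A\ge\mu^*-O(rM\eta)$, and the sum is at most $4r^3M$. As $M\ge r^4$, this forces $\pi_i\ge\xi$ in every term. So $\sum_{(i,j)\in Y_s}\pi_i^{-1/2}\le6r^3M$.

Given $s$, user $i$ is out with probability $\pi_i/r^2$. Given the set of out users, a fixed resource becomes a fallback with probability at most $(q/4)/(3q/4)=1/3$. Thus $x'_{i,j}\ge2\pi_i/(3r^3N)$ on $Y_s$. Summing over $s$ proves the second claim.

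For the first claim, value each out user at $o_{i,s}$ and each other user at its estimate. Given $s$, the expected total is at least
\[
(1-r^{-2})\ell(z_s)+r^{-2}A\ge\mu^*-O(rM\eta).
\]
When $|F_s|\le q$ the total is $\ell(z_s)$, which obeys the same bound. A fallback has mean at least $o_{i,s}$. By \eqref{eq:accept} and \eqref{eq:conf}, an accepted offer has mean at least $o_{i,s}-r^3\eta-\rho(n_e)$.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_0$ with the following property. Let $N\ge M\ge\Lambda^{16}$, $n\ge16N\tau$ and $1\le K\le\Lambda$. With budget
\[
B=M^2\log_2K+c_0M^2/\Lambda ,
\]
MLB is collision-free and has regret $O(\Lambda^{77})(\Rc+R_K)$ on every instance.
\end{theorem}

\begin{IEEEproof}
\emph{Invariant.} It holds initially, since $\rho_e\le1$. Lemma~\ref{lem:report} keeps the pairs of $y^*$ alive, and Lemma~\ref{lem:core}(b) preserves $n_e\ge\bar n_e$. Barring failure, $t$ slots at rate $x_e$ leave $\rho_e=O(\Lambda\sqrt{\tau/(tx_e)})$. By Lemmas~\ref{lem:public} and~\ref{lem:private}, a round therefore ends with
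\[
\sum_{e\in y^*}\rho_e=O(\Lambda r^{11/2}M\eta/\sqrt\Gamma).
\]
For large $c$ this is at most $M\eta/2$. So the invariant holds until the first failure.

\emph{Bits.} There are at most $\Lambda$ rounds. In one round the costs other than the reports are as follows:
\begin{itemize}
\item $O(rM\Lambda^3)$ for Steps 1 and 5;
\item $O(Mrq\Lambda)$ for Step 2;
\item $O(Mr^3\Lambda^2)$ for the sample;
\item $O(M^2\Lambda^2/r)$ for the prices, which have $O(M^2/r)$ coordinates;
\item $O(M^2\Lambda^2/r)$ for the sets $H_L$.
\end{itemize}
As $M\ge r^4$, all rounds and the final matching together cost $O(M^2\Lambda^3/r)=O(M^2/\Lambda)$.

The nominal probabilities of the reports on one pair telescope. Their product is $(K-k+1)/K$ if its last report is a pass at level $k$. It is $(k-k')/K$ if the pair dies at level $k$. In both cases it is at least $1/K$. By Lemma~\ref{lem:core}(a), at most $M+3M\Lambda/r$ resources are ever in a core. Each codeword wastes at most one bit. So the reports cost at most
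\[
M(M+3M\Lambda/r)\log_2K+M\Lambda
\]
bits. For large $c_0$, the budget cannot run out before a failure.

\emph{Regret.} By Lemma~\ref{lem:markov}(a), the regret is at most the expected sum of the gaps plus $MN\tau\le\Rc$. A failure or a violation of \eqref{eq:conf} has probability $O(1/n)$, and so contributes $O(M)$. Each exploration slot uses fresh randomness, so Lemmas~\ref{lem:public} and~\ref{lem:private} apply conditionally on its past.

Step 4 costs $O(r^{19}M^2\tau\epsilon_{k-1}/\eta^2)$ in one round. By \eqref{eq:ladder}, this sums to $O(r^{19}R_K)$ over each of the $K\le\Lambda$ levels.

Apart from the radii, Step 5 costs $O(r^{15}MN\tau/\eta)$ in one round. This sums to $O(r^{15}\Rc)$, since $\eta>\sqrt{N\tau/n}$. The radii add at most
\[
\sum_e\sum_{m<n_e}\rho(m)=O\Big(\sqrt{\tau\Lambda}\sum_e\sqrt{n_e}\Big)=O(\sqrt\Lambda\,\Rc).
\]
By the invariant, the final matching has gap at most $M\max\{\epsilon_K,\sqrt{N\tau/n}\}$. It therefore costs at most $R_K+\Rc$.
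\end{IEEEproof}

\subsection{The lower bound}

A \emph{lazy chain} with mean $\mu\in(0,1)$ has states $0$ and $1$, pays its state, and starts at $0$. At each step it is redrawn from Bernoulli$(\mu)$ with probability $1/\tau$, and otherwise stays put. Its Poisson equation is solved by $h(0)=0$, $h(1)=\tau$.

Our instances consist of lazy chains and of pairs with constant reward $0$. In each of them, some matching gives every user one of its own best resources. The chains start where $h$ is smallest, so Lemma~\ref{lem:markov}(a) yields
\begin{equation}\label{eq:dec}
R\ge\sum_{i,j}\big(\max_{j'}\mu_{i,j'}-\mu_{i,j}\big)\E n_{i,j}.
\end{equation}

\begin{lemma}\label{lem:change}
Let $0<g\le1/4$ and $\delta>0$. Changing the mean of one lazy pair $e$ from $\frac12-g$ to $\frac12+g$ changes the probability of $\{n_e<\delta^2\tau/g^2\}$ by at most $3\delta$.
\end{lemma}

\begin{IEEEproof}
The event is determined by at most $\delta^2\tau/g^2$ initial transitions of $e$, together with randomness whose law is unchanged. By convexity, each transition contributes relative entropy at most
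\[
\frac{2g}\tau\ln\frac{1+2g}{1-2g}\le\frac{16g^2}\tau .
\]
Apply Pinsker's inequality.
\end{IEEEproof}

Write $H_2$ for the binary entropy in bits.

\begin{theorem}\label{thm:lower}
Let $N\ge M\ge16$ and $n\ge16N\tau$.

(a) Every policy, even a centralized one, has regret $\Omega(\Rc)$ on some instance.

(b) Let $K\ge1$, $0<\delta\le1/100$ and $M\ge1/\delta$. If
\[
B<(1-9\delta)\big(1-16\delta-H_2(16\delta)\big)M^2\log_2(K+1),
\]
then $R^*(B)\ge\delta^3R_K$.
\end{theorem}

\begin{IEEEproof}
(a) Put $g=\frac1{12}\sqrt{N\tau/(8n)}$ and give all pairs mean $\frac12-g$. For each of the first $\lceil M/2\rceil$ users, raise one pair to $\frac12+g$, using uniformly random distinct resources. Fix one such user. Given the others, its raised resource is uniform on at least $N/2$ choices.

If its pair $e$ is left unraised, then $n_e\ge8n/N$ has probability at most $1/4$, since at most $N/8$ resources are played that often by one user. By Lemma~\ref{lem:change}, the probability is at most $1/2$ when $e$ is raised. As $8n/N\le n/2$, this user contributes at least $gn/2$ to \eqref{eq:dec} on average.

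(b) Put $D=\delta^2\tau a$. Suppose a policy has regret at most $R_0=\delta DM^2=\delta^3R_K$ on every instance. We hide one of $K+1$ labels in almost every pair among the first $M$ resources, and we recover most labels from the record.

\emph{The instances.} Let $g_k=a^{-1}(a/4)^{2^{-k}}$ for $0\le k\le K$, and put $m_{k+1}=D/g_k$. Then $g_0=1/4$, the $g_k$ are nonincreasing, and $g_k^2=g_{k-1}/a$. Also $a/g_K\le2n/(M\tau)$. Consequently $m_k=\delta^2\tau/g_k^2$ for $1\le k\le K$, and
\begin{equation}\label{eq:m}
4D=m_1\le\dots\le m_{K+1}\le2\delta^2n/M .
\end{equation}

Resources $j>M$ pay $0$. Put $J=\lceil\delta M\rceil$. A pair $(i,j)$ with $j\le M$ has mean $\frac12$ if $i\le J$, $j\le J$ or $i=j$. Every remaining pair $e$ gets an independent uniform label $k_e\in\{0,\dots,K\}$ and mean $\frac12-g_{k_e}$. To \emph{raise} $e$ is to change its mean to $\frac12+g_{k_e}$.

Draw uniformly a sequence $e_1,\dots,e_J$ of labelled pairs with distinct users and distinct resources. The \emph{base} instance raises $e_1,\dots,e_{J-1}$. The \emph{alternative} also raises $e=e_J$.

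Both instances satisfy the condition for \eqref{eq:dec}. A user with a raised pair takes it. Any other user $i>J$ takes resource $i$, or one of the first $J$ resources if $i$ is taken. The first $J$ users take what remains of the first $M$ resources.

Let $\mathcal Z$ consist of the seed and $e_1,\dots,e_{J-1}$. Given $\mathcal Z$, the pair $e$ is uniform on a set of size at least
\[
(M-2J)^2-M\ge(1-9\delta)M^2\ge M^2/2 ,
\]
and it is independent of the run on the base instance. Probabilities refer to that run unless we say otherwise.

\emph{The number of plays reveals the label.} By \eqref{eq:dec}, $\E[g_{k_e}n_e]\le2R_0/M^2=2\delta D$. Hence
\begin{equation}\label{eq:e1}
\Pr\{n_e>m_{k_e+1}/4\}\le8\delta .
\end{equation}
In the alternative, the $J$ raised pairs are exchangeable, so \eqref{eq:dec} gives $\E[n-n_e]\le R_0/(Jg_K)$. By \eqref{eq:m}, the event $n_e\le n/2$ then has probability at most $4\delta^2$ there. Apply Lemma~\ref{lem:change} conditionally on the labels and on $e_1,\dots,e_J$. For the base instance this gives
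\begin{equation}\label{eq:e2}
\Pr\{k_e\ge1,\ n_e<m_{k_e}\}\le3\delta+4\delta^2 .
\end{equation}

\emph{The record reveals the number of plays.} Given $\mathcal Z$, the users' private data (labels, trajectories and any private coins) are independent. Each entry of the record imposes a separate condition on the data of each user. So these data stay independent given $\mathcal Z$ and the record before slot $t$.

Let $\chi_{i,j}(t)$ be the corresponding conditional probability that user $i$ plays $j$ in slot $t$. There are no collisions, so for each $j$ at most one $\chi_{i,j}(t)$ is positive. Define
\[
\hat n_{i,j}=\#\{t:\chi_{i,j}(t)>1/2\},
\]
which is a function of $\mathcal Z$ and the record.

Slot $t$ adds at most $\E\min\{\chi_{i,j}(t),1-\chi_{i,j}(t)\}$ to $\E|n_{i,j}-\hat n_{i,j}|$. Summed over $i$, this is at most the probability that $j$ is vacant in that slot. The number of vacant resources $j\le M$ equals the number of users on resources $j>M$. Each such user adds at least $1/2$ to \eqref{eq:dec}. Thus $\sum_i\sum_{j\le M}\E|n_{i,j}-\hat n_{i,j}|\le2R_0$, and
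\begin{equation}\label{eq:e3}
\Pr\{|n_e-\hat n_e|\ge D\}\le4\delta .
\end{equation}

\emph{Counting bits.} The events in \eqref{eq:e1}--\eqref{eq:e3} have total probability at most $16\delta$. Outside them, \eqref{eq:m} shows that
\[
k_e=\#\{1\le k\le K:\hat n_e\ge m_k/2\}.
\]
Given the seed, the possible final records $\Pi$ form a prefix-free set, so $H(\Pi\mid\mathcal Z)\le B$. The labels are independent, so
\[
B\ge(1-9\delta)M^2\,I(k_e;\Pi\mid\mathcal Z,e).
\]
By Fano's inequality, the last factor is at least $(1-16\delta)\log_2(K+1)-H_2(16\delta)$. Since $\log_2(K+1)\ge1$, this contradicts the assumption on $B$.
\end{IEEEproof}

\subsection{The tradeoff}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $b>0$ such that $2^b$ is not an integer, and let $K=\lfloor2^b\rfloor$. There are $c_b>0$ and $M_b$ such that, whenever $N\ge M\ge M_b$ and $16N\tau\le n\le2^{M^{1/17}}$,
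\[
c_b(\Rc+R_K)\le R^*(bM^2)\le O(\Lambda^{77})(\Rc+R_K).
\]
\end{theorem}

\begin{IEEEproof}
We have $\log_2K<b<\log_2(K+1)$. For large $M$, the hypotheses of Theorem~\ref{thm:upper} hold and its budget is at most $bM^2$. For a small $\delta$ depending only on $b$, both parts of Theorem~\ref{thm:lower} apply.
\end{IEEEproof}

Collisions can carry information, so some limit on them is necessary. When $N=M$, the limit need not be zero. Suppose that a chain advances whenever its pair is chosen, and that a colliding user earns at most the reward of its state. Users may learn all the choices made in a slot. The \emph{excess} of a slot is $M$ minus the number of occupied resources.

\begin{theorem}\label{thm:coll}
Let $N=M$. Theorem~\ref{thm:lower} also holds for policies whose expected total excess is at most $Q$ on every instance, with $B+O((Q+1)\Lambda)$ in place of $B$ in the condition of part (b). In particular, Theorem~\ref{thm:main} holds for such policies when $Q=o(M^2/\Lambda)$.
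\end{theorem}

\begin{IEEEproof}
Inequality \eqref{eq:dec} and Lemma~\ref{lem:change} still hold. Append all the users' choices to the record, so that we can take $\hat n_e=n_e$. The private data stay conditionally independent. It remains to bound the added entropy.

Condition on $\mathcal Z$ and on the extended record before a slot. Let $W$ be the expected excess of the slot. Since $N=M$, this is also the expected number of vacant resources. Put $\kappa_i=1-\max_j\chi_{i,j}$.

An independent copy of the choice of user $i$ differs from its actual choice with probability at least $\kappa_i$. In that case the copy lands on a resource occupied by another user, or on a vacant one. Summed over $i$, the first event has total probability equal to the expected number of colliding users, which is at most $2W$. With $s_j=\sum_i\chi_{i,j}$, the second has total probability
\[
\sum_js_j\Pr\{j\text{ vacant}\}\le W+\sum_j(s_j-1)^+\le2W,
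\]
where the last step is Jensen's inequality. So $\sum_i\kappa_i\le4W$.

The choice of user $i$ has entropy at most $\kappa_i\log_2(3M/\kappa_i)=O(\Lambda)(\kappa_i+n^{-2})$. Summing over users and slots gives $O((Q+1)\Lambda)$.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

Table~\ref{tab:ex} evaluates Theorem~\ref{thm:main} for two families of systems with $\tau=1$, omitting logarithmic factors. The first is a square switch, with $N=M$ and $n=M^2$. The second has many spare resources, with $N=M^2$ and $n=M^7$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
$b=B/M^2$ & $\alpha_K$ & Example 1 & Example 2\\
\hline
$(0,1)$ & $2/3$ & $M^{8/3}$ & $M^{6}$\\
$(1,\log_23)$ & $4/7$ & $M^{18/7}$ & $M^{11/2}$\\
$(\log_23,2)$ & $8/15$ & $M^{38/15}$ & $M^{11/2}$\\
$(2,\log_25)$ & $16/31$ & $M^{78/31}$ & $M^{11/2}$\\
\hline
centralized & -- & $M^{5/2}$ & $M^{11/2}$\\
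\hline
\end{tabular}
\caption{Minimax regret in the two examples}\label{tab:ex}
\end{table}

The last row follows from Theorem~\ref{thm:lower}(a) and from Theorem~\ref{thm:upper} with $K=\Lambda$. In Example 1, every threshold gives a polynomial gain, and no fixed $b$ reaches the centralized rate. In Example 2, every $b>1$ reaches that rate and no $b<1$ does.

More generally, suppose that $N/M=(n/(M\tau))^\gamma$. Then $R_K\le\Rc$ exactly when $\gamma\ge1/(2^{K+1}-1)$. For $\gamma\ge1/3$, any positive $b$ gives the centralized rate up to logarithmic factors.

\section{Conclusion}\label{sec:concl}

We have determined, up to logarithmic factors, the minimax regret of collision-free distributed matching with $bM^2$ bits, for large systems in the range of Theorem~\ref{thm:main}. Limited communication adds a term that is independent of the number of resources. Its exponent changes exactly when $2^b$ crosses an integer.

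Several questions remain. We have not described the behavior at the thresholds themselves. Our logarithmic factors are large, and we have not bounded the running time, so a practical policy with the same tradeoff is still needed. It would also be useful to extend Theorem~\ref{thm:coll} to $N>M$, and to remove the knowledge of $n$ and $\tau$.

\end{document}
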